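# Emulating rate networks with delayed Poisson spikes at polylogarithmic cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Spiking neural networks can carry out the computations of continuous rate networks, but established constructions pay heavily for precision. With $N$ neurons, the error decreases like $N^{-1/2}$ for Poisson codes and like $N^{-1}$ for deterministic codes with instantaneous couplings. Here we show that neither scaling is a limit. Poisson neurons with bounded rates, nonlinear dendrites and a fixed conduction delay can emulate any tanh rate network of $J$ units, chaotic or not, up to an input perturbation of size $\varepsilon$. The number of neurons is of order $J\log^3(1/\varepsilon)$, times a factor logarithmic in $J$, $\log(1/\varepsilon)$, the duration and the inverse failure probability. We assume smooth (Gevrey) inputs, reliable synapses with freely chosen kernels, and a delay below a fixed fraction of the rate network's fastest time scale. The output lags by a time of order $\log(1/\varepsilon)$. The exponent 3 is optimal for every decoder. For linear readouts we derive a sharp trade-off in an input reproduction task: each conduction delay of lag is worth one factor $N^{-1/2}$, up to logarithms. Given a logarithmic refractory period, saturating synapses with a single time constant can replace the chosen kernels. In fixed dimension, compactly supported Gevrey vector fields can be learned by least squares. Both extensions keep the cost polylogarithmic.

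## Author Summary

Nerve cells fire irregularly, and their spikes take time to arrive. Averaging over many cells reduces the resulting noise only slowly: one more correct digit takes a hundred times more cells. We describe a model network that does much better. Its neurons estimate what the network's output is going to be, and fire to remove the error they foresee. Each group of neurons corrects the random mistakes of the groups that acted before it. If synapses are reliable and accurately tuned, the number of cells grows only about as the cube of the number of correct digits. We prove that this growth is close to the best possible.

## Introduction

Recurrent networks of rate units can generate patterns, store instructions and imitate chaotic systems [1–3]. To explain such abilities in the brain, one must implement these networks with spikes. The central difficulty is that spike noise circulates in the same feedback loops that perform the computation.

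There are two established answers [4]. Rate codes average over $N$ neurons and reach errors of order $N^{-1/2}$ [5]. Spike coding networks use instantaneous interactions to reach order $N^{-1}$ [6]. Thalmeier, Uhlmann, Kappen and Memmesheimer [7] extended spike coding to nonlinear dynamics, using saturating synapses or nonlinear dendrites, and trained the resulting networks on demanding tasks. They attributed this success to the precision of the deterministic code and found a trade-off between network size and firing rate. Conduction delays, however, erode the advantage of spike coding [8,9]. In the balanced model of ref. [10], a fixed delay returns the error to order $N^{-1/2}$. Both answers thus make precision cost a power of $1/\varepsilon$.

Here we ask how many spikes a nonlinear recurrent computation really requires, when spiking is random and all interactions are delayed. We first construct networks whose size is polylogarithmic in $1/\varepsilon$. They need smooth inputs, accurate and reliable synapses, and a delay that is short against the emulated dynamics. The admissible delay does not shrink with $\varepsilon$ or with the duration. We then prove nearly matching lower bounds on size and output lag. Finally, we show that the two nonlinearities of ref. [7] together can supply the required filters, and that in fixed dimension the dynamics can be learned by linear regression.

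## Results

### Forecast correcting networks

#### Target dynamics

We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the induced operator norms. The system to be emulated is

$$\dot x=-\lambda x+g(x)+c(t),\qquad x(t)\in\mathbb R^J,\qquad x(t)=0\ \text{ for }t\le0. \tag{1}$$

A parameter $L$ bounds its speed. We assume $0\le\lambda\le L$. We call $g$ and $c$ *admissible* if $g(0)=0$, $c(t)=0$ for $t\le0$, and for all $p\ge0$

$$\|D^pg(x)\|\le L\,(p!)^2,\qquad |c^{(p)}(t)|\le L^{p+1}(p!)^2 .$$

The standard rate network has $g(x)=A\tanh x$. This is admissible if $\|A\|\le L/2$, because $|\tanh|<2$ on the strip $|\mathrm{Im}\,x|\le1$. Admissible inputs need not be analytic, so their past does not determine their future.

#### Network architecture

A *delayed Poisson network* has $N$ neurons with spike trains $s_n$, which are empty before time 0. Neuron $n$ fires with conditional intensity $\nu_n(t)\in[0,\nu]$. This may be any function of the spikes up to time $t-\Delta$ and of the input up to time $t$. The output is linear, $z=\sum_n h_n*s_n$, with causal, locally bounded kernels.

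Our constructions use the special form

$$\nu_n(t)=\nu\,\mathrm{sat}\Big(\sum_m U_{nm}*s_m+\sum_jD_{nj}\tanh\Big(b_j+\sum_mW_{njm}*s_m\Big)+B_n\cdot c(t-d_n)\Big), \tag{2}$$

where $\mathrm{sat}(v)=\min(\max(v,0),1)$ and the kernels $U_{nm},W_{njm}$ vanish on $[0,\Delta]$. This is the input structure of the neurons with nonlinear dendrites in ref. [7], with general kernels and without fast connections.

#### Emulation of continuous dynamics

**Theorem 1.** *There are absolute constants $\kappa,\varepsilon_*,C>0$ with the following property. Let $\Delta\le\kappa/L$, $0<\varepsilon\le\varepsilon_*$, $0<\delta\le1/2$ and $T>0$. Put $k=\lceil\log_2(2/\varepsilon)\rceil$ and $S=2\kappa k/L$. For every $A$ with $\|A\|\le L/2$ there is a network (2), with $J$ dendrites per neuron and*

$$N\le CJk\Big(1+\frac L\nu\,k^2\log\frac{Jk(1+LT)}\delta\Big),$$

*such that for each admissible input, with probability at least $1-\delta$,*

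$$\big|\dot z(t)+\lambda z(t)-A\tanh z(t)-c(t-S)\big|\le L\varepsilon\qquad\text{for all }t\in[0,T]. \tag{3}$$

*Only the dendro-somatic weights $D_{nj}$ depend on $A$.*

The output is therefore an exact trajectory of the rate network for a slightly perturbed, lagged input. Under the echo state condition $\|A\|<\lambda$, Gronwall's inequality gives $|z(t)-x(t-S)|\le L\varepsilon/(\lambda-\|A\|)$ throughout $[0,T]$. In general it gives $2\varepsilon e^{Lt/2}$. Following a chaotic trajectory to a fixed tolerance for a time $T$ thus takes $O(T^3\log T)$ neurons. A code with error polynomial in $1/N$ needs exponentially many for the same worst-case guarantee.

The network has $k$ levels. A spike of level $\ell$ takes effect on the output about $\ell$ time units after it is fired, where a time unit is two conduction delays. Level $\ell$ computes the output that would occur $\ell$ units ahead if no further spikes arrived. It inserts this *forecast* into Equation (1) and fires in proportion to the residual. Its spikes remove the residual except for their own noise. The next level, looking less far ahead, sees this noise in time and removes it with spikes of half the size.

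A correction passes through $k$ levels, which takes much longer than the time scale of the dynamics. The loop closes nevertheless, because a distant forecast only needs to be rough. The accuracy required halves with each level, whereas the dynamics amplify errors by only $1+O(\kappa)$ per level. No clock is involved.

Inaccuracies are amplified only mildly. If the neurons compute their residuals with errors up to $L\eta$, the bound (3) becomes $L(\varepsilon+Ck^3\eta)$ (Section S1.4).

### Limits on size and speed

The first limit holds even without delays and for nonlinear decoders.

**Theorem 2.** *Let $g$ be admissible, $LT\ge2$ and $\varepsilon$ small. Suppose $N$ neurons have intensities at most $\nu$, depending arbitrarily on the input and on earlier spikes. Suppose that, for every admissible input, a fixed decoder of the spikes in $[0,T+S]$ recovers $x$ on $[0,T]$ to within $\varepsilon$, with probability at least $1/2$. Then, with an absolute constant $C$,*

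$$N\nu\,(T+S)\ge C^{-1}JLT\log^3(1/\varepsilon).$$

*The same holds if the decoder instead achieves the residual bound (3) on $[0,T+S]$.*

Fix $J$, $L/\nu$ and $\delta$, and take a duration between $2S$ and any fixed power of $\log(1/\varepsilon)$. Theorems 1 and 2 then differ by a factor $O(\log\log(1/\varepsilon))$. The best achievable residual is $\exp(-N^{1/3+o(1)})$.

The second limit concerns time. In the next theorem, errors are root mean square (RMS) errors.

**Theorem 3.** *Consider delayed Poisson networks with scalar output, and put $G=1+\sqrt{1+N\nu\Delta}$.*

*(a) Suppose two inputs agree up to time $t-q\Delta$, with $q$ a positive integer. If $z(t)$ is within $\varepsilon$ of numbers $F$ and $F'$ under the respective inputs, then $|F-F'|\le2\varepsilon G^q$.*

*(b) Suppose all output kernels are multiples of $e^{-\lambda_st}$. If $z$ is within $\varepsilon$ of a function $F$ at times $t-\Delta$ and $t$, then $|F(t)-e^{-\lambda_s\Delta}F(t-\Delta)|\le(G+1)\varepsilon$.*

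*(c) Fix $L,\nu,\Delta$ and a lag $S>0$ that is not a multiple of $\Delta$, and let $q=\lceil S/\Delta\rceil$. Let $E_N$ be the least error with which $N$ neurons can reproduce $c(t-S)$, uniformly over $t$ and over scalar admissible inputs. Then for large $N$*

$$C^{-1}N^{-q/2}\le E_N\le C\big(\log^3N/N\big)^{q/2},$$

*with $C$ independent of $N$.*

Part (b) identifies the origin of the classical law. With a delay and a linear exponential readout, no connectivity can beat $N^{-1/2}$. Part (c) shows that this law is the first of a sequence. A lag just above one delay already gives Poisson neurons the $1/N$ precision of spike coding, up to logarithms.

Part (a) implies that a delayed Poisson network of polylogarithmic size needs a lag of order at least $\Delta\log(1/\varepsilon)/\log\log(1/\varepsilon)$ to track (1) with error $\varepsilon$ (Section S1.6). For $\Delta=\kappa/L$, the lag in Theorem 1 is thus optimal up to a double logarithm.

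### Networks with saturating synapses

The kernels in Theorem 1 become more elaborate as $\varepsilon$ decreases. Saturation can generate them from a single decay rate. Let $\dot r_n=-\lambda_sr_n+s_n$. A *saturating contact* transmits a multiple of

$$\tanh\big(b+\gamma\, r_n(t-\kappa/L)\big)-\tanh b ,$$

with its own bias $b$ and gain $\gamma$.

**Theorem 4.** *Fix $L,\nu$ and $\lambda,\lambda_s>0$, and let $\varepsilon$ be small. In Theorem 1, every kernel, including those of the output, can be replaced by $O(k^3)$ saturating contacts, provided the neurons have an absolute refractory period of length $O(k)$. The network then has*

$$N=O\Big(Jk^5\log\frac{Jk(1+LT)}\delta\Big)$$

*neurons. With probability at least $1-\delta$, its output is within $\varepsilon$ of a function satisfying (3).*

Theorem 3(b) persists, up to a constant, for refractory neurons. With one synaptic time constant, linear readout synapses therefore require of order $\varepsilon^{-2}$ neurons, while saturating synapses require only polylogarithmically many.

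### Learning of world models

We now fix the dimension $J$, as well as $L$, $\nu$ and $\lambda>0$. Consider unknown admissible functions $g$ that vanish outside the cube $\mathcal Q=\{|x|\le L/(4\lambda)\}$. This covers every vector field $f$ that is analytic near a compact set, such as the Lorenz system near its attractor. One translates and dilates coordinates, multiplies $f+\lambda x$ by a Gevrey cutoff, and takes $L$ large enough.

**Theorem 5.** *Let $\Delta\le\kappa/L$ and let $\varepsilon$ be small. There are a network (2) with $O(k^{2J})$ dendrites per neuron and a training input of duration $O(k^{4J})$, both independent of $g$, with the following property. The dendro-somatic weights are fitted by least squares to $O(k^{4J})$ teacher values of $g$, each accurate to $L\varepsilon$. Then, in a new run with any given admissible input,*

$$|\dot z(t)+\lambda z(t)-g(z(t))-c(t-S)|=O\big(k^{2J+3}\varepsilon\big)\qquad\text{on }[0,T],$$

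*with probability at least $1-2\delta$. The number of neurons is that of Theorem 1, with $T$ increased by the training time and $S$.*

The regressors are the network's own dendritic signals, generated by its random spikes. The result is uniform over the admissible functions $g$ supported in $\mathcal Q$.

## Discussion

The precision of a spiking network is not determined by the regularity of its spikes. A random spike is harmless if other neurons learn of it before it takes effect. What limits a linear readout is the number of conduction delays available for correction (Theorem 3). What limits any readout is the information in the input (Theorem 2). Forecast correcting networks come close to both limits at once, for nonlinear recurrent dynamics.

The closest earlier work is ref. [7], from which we take the question, the two nonlinearities and the learning of dendro-somatic weights. Driving neurons by a prediction error goes back to spike coding networks [6]. Kushnir and Denève [11] showed that additional slow currents make the encoding of structured inputs more efficient. Recent tracking guarantees bound the error in terms of the spike size [12] or the inverse membrane time constant [13]. Exact emulation of feedforward networks by spiking logic circuits has been reported as well [14]. We know of no earlier polylogarithmic bound for recurrent continuous-time dynamics with Poisson firing and delayed interactions. Theorem 1 can be viewed as an analog counterpart of von Neumann's reliable computation with unreliable elements [15].

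Several ingredients have predecessors outside neuroscience. Repeatedly transmitting a magnified residual is the feedback scheme of Elias and of Schalkwijk and Kailath [16,17], and Theorem 3(c) is a Poisson version of it. Exponential accuracy from coarse pulses is known for sigma-delta and control-bounded converters [18,19]. Staggered correction levels occur in parallel integrators [20]. Theorem 2 combines the entropy of smooth functions [21] with the bounded capacity of the Poisson channel [22]. The new step is to close a nonlinear loop through a cascade that is slower than the dynamics it computes.

The results concern what is possible in principle. Synaptic transmission is noiseless in our model, and the weights must be accurate. The gains grow like $1/\varepsilon$ in Theorem 1, and we do not bound the weights in Theorems 4 and 5. We do not impose Dale's law, and the constants, including $\kappa$, are not optimized. Since $\|A\|$ is the largest absolute row sum, the admissible delay shrinks with size for dense random reservoirs. Theorem 5 uses a teacher for the full vector field and says nothing about the convergence of FORCE learning [2]. The two-level case of Theorem 3(c) is the natural first candidate for numerical and experimental study.

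## Methods

### Network construction

We measure time in units of $2\kappa/L$. Then $L=2\kappa$ and $S=k$. We give the recurrent connections the delay $1/2\ge\Delta$.

Section S1.1 provides low-pass kernels $K_1,\dots,K_k$ supported in $[-\frac14,\frac14]$. Define

$$H_\ell(s)=\int_{-\infty}^se^{-\lambda(s-v)}K_\ell(v)\,dv,\qquad\varepsilon_\ell=2L\,2^{\ell-k}.$$

For each component $i\le J$, level $\ell\in\{1,\dots,k\}$ and sign $\pm$ there is a population of $M$ neurons. Its maximal total rate is $R=M\nu$. A spike of this population at time $t$ is *booked* as a point mass $\pm\varepsilon_\ell/R$ at $t+\ell$, in component $i$ of a measure $\mu_\ell$.

For $0\le\ell\le k$ we define the drive from coarser levels, the forecast and the residual:

$$y_\ell=\sum_{m>\ell}K_m*\mu_m,\qquad z_\ell(\tau)=\sum_{m=1}^k\int_{\sigma<\tau+m-\ell-1/2}H_m(\tau-\sigma)\,d\mu_m(\sigma),$$

$$\rho_\ell(\tau)=g(z_\ell(\tau))+c(\tau-k)-y_\ell(\tau). \tag{4}$$

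The neurons of population $(i,\ell,\pm)$ fire with intensity

$$\nu\,\mathrm{sat}\big(\pm\rho_{\ell,i}(t+\ell)/\varepsilon_\ell\big). \tag{5}$$

Both $y_\ell(t+\ell)$ and $z_\ell(t+\ell)$ are linear filters of spikes fired before $t-\frac12$, and the input enters as $c(t+\ell-k)$. For $g=A\tanh$, Equation (5) therefore has the form (2), with $D_{nj}=\pm A_{ij}/\varepsilon_\ell$.

The output is $z=z_0=\sum_mH_m*\mu_m$. It satisfies $\dot z+\lambda z=y_0$, so the left side of (3) equals $|\rho_0|$.

### Training phase

For Theorem 5, put $\mathcal U=\{|x|\le200L/\lambda\}$ and $n=\lceil Ck^2\rceil$. Level $\ell$ receives the dendrites

$$\tanh(\mathbf a\cdot z_\ell/2-b),\qquad\mathbf a\in\{0,\dots,n\}^J,$$

with one large bias $b$. A readout carries the same dendrites with argument $z$. We write $\hat g$ for a linear combination of these functions.

During training the recurrent dendro-somatic weights are zero. A fixed input steers the solution of $\dot x=-\lambda x+c$ through $\mathcal Q$. At sampling times $t_i$, a teacher supplies values $F_i$ with $|F_i-g(x(t_i))|\le L\varepsilon$. For each component we minimize

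$$\sum_i\big(\hat g(z(t_i+S))-F_i\big)^2+\sum_{x\in\mathcal Z}\hat g(x)^2 .$$

The second sum is a task-independent penalty over a grid $\mathcal Z\subset\mathcal U\setminus\mathcal Q$. The fitted $\hat g$ then replaces $g$ in (5) at all levels.

### Error measures

The outputs in Theorems 1 and 4 have fourth moments bounded polynomially in $k$ and $1+LT$. Taking for $\delta$ a high power of $\varepsilon/(1+LT)$ therefore turns tracking bounds that hold with high probability into RMS bounds. The network size remains polylogarithmic.

## S1 Supporting information

In Sections S1.1–S1.4, $C$ denotes absolute constants that do not depend on $L\le1/64$. We choose $\kappa$ small first, and then $\varepsilon_*$ small, so that $k$ is large.

### S1.1 Kernels with nested passbands

**Lemma 1.** *For large $k$ there are kernels $K_1,\dots,K_k$, supported in $[-\frac14,\frac14]$, such that:*

*(a) $|K_\ell(s)|\le\min(Ck^2,1/|s|)$, $\ \big|\int_{-\infty}^sK_\ell\big|\le2$, and $|K_\ell^{(j)}|\le(Ck^2)^{j+2}$ for $j\le k$.*

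*(b) $|K_m-K_\ell*K_m|\le4^{-k}$ for $m>\ell$.*

*(c) $|\psi(\tau)-(K_\ell*\psi)(\tau)|\le4^{-k}$ whenever $|\psi^{(p)}|\le3^{p+1}(p!)^2$ on $[\tau-1,\tau+1]$ for all $p\ge0$.*

*Proof.* Let $n=2k$. Let $\beta$ be the density of a sum of $n$ independent variables, uniform on $[-\frac1{4n},\frac1{4n}]$. It is even and unimodal, with $\beta(0)\ge2$ and $|\beta^{(j)}|\le2n(4n)^j$ for $j<n$. Put

$$K_\ell(s)=\frac{\beta(s)}{\beta(0)}\,\frac{\sin\Omega_\ell s}{\pi s},\qquad\Omega_\ell=\Omega+16n+32n(k-\ell),\qquad\Omega=4(4n+3n^2).$$

All $\Omega_\ell$ are $O(k^2)$. The pointwise bounds in (a) follow directly and from Leibniz's rule. The integral bound follows from the second mean value theorem and the bound $|\int_0^a\sin(v)/v\,dv|\le\pi$.

The Fourier transform of $\beta$ is $\hat\beta(\omega)=\big(\frac{\sin(\omega/4n)}{\omega/4n}\big)^n\ge0$. Hence $\hat\beta/(2\pi\beta(0))$ is the density of a random variable $\xi$, and

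$$\hat K_\ell(\omega)=\mathbb P(|\omega-\xi|\le\Omega_\ell),\qquad\mathbb P(|\xi|>16n)\le C\,4^{-n}=C\,16^{-k}.$$

Let $\xi'$ be an independent copy. For $m>\ell$, the events $|\omega-\xi|>\Omega_\ell$ and $|\omega-\xi'|\le\Omega_m$ together force $|\xi-\xi'|>32n$. Thus

$$\int(1-\hat K_\ell)\hat K_m\,d\omega\le4\Omega_m\,\mathbb P(|\xi|>16n)\le Ck^216^{-k}.$$

Fourier inversion gives (b).

For (c), take $\tau=0$ and let $\zeta=\mathbf 1_{[-1/2,1/2]}*\beta$. This function equals 1 on $[-\frac14,\frac14]$, vanishes outside $[-\frac34,\frac34]$, and satisfies $|\zeta^{(j)}|\le(4n)^j$ for $j\le n$. Leibniz's rule gives $|(\zeta\psi)^{(n)}|\le3(\Omega/4)^n$, so

$$|\widehat{\zeta\psi}(\omega)|\le5\min\big(1,(\Omega/4|\omega|)^n\big).$$

For $|\omega|\le\Omega$ we have $1-\hat K_\ell(\omega)\le\mathbb P(|\xi|>16n)$. Splitting the integral at $|\omega|=\Omega$ yields

$$|\psi(0)-(K_\ell*\psi)(0)|\le\frac1{2\pi}\int(1-\hat K_\ell)\,|\widehat{\zeta\psi}|\,d\omega\le Ck^216^{-k}.\qquad\square$$

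Part (a) implies

$$\|K_\ell\|_1\le C\log k,\qquad\|K_\ell\|_2^2\le Ck^2,\qquad\int|s|\,|K_\ell(s)|\,ds\le\tfrac12 .$$

Integration by parts gives $|H_\ell|\le4$. Moreover, $H_\ell(s)=0$ for $s\le-\frac14$, and $H_\ell(s)=H_\ell(\frac14)e^{-\lambda(s-1/4)}$ for $s\ge\frac14$.

### S1.2 Smoothness of exact trajectories

**Lemma 2.** *Let $\tilde x$ solve the differential equation in (1), with admissible $g$ and a time-shifted admissible input $c$. Put $\psi=g(\tilde x)+c$. If $\lambda|\tilde x(\sigma)|\le1/16$, then $|\psi^{(p)}(\sigma)|\le3^{p+1}(p!)^2$ for all $p\ge0$.*

*Proof.* The case $p=0$ is clear. For $p\ge1$, replace $g$ and $c$ by their Taylor polynomials $g_p,c_p$ of degree $p$ at $\tilde x(\sigma)$ and $\sigma$. This does not change $\psi^{(p)}(\sigma)$.

Complexifying a $j$-linear map increases its norm by at most $2^j$. Since $j!\le p^j$ for $j\le p$, complex arguments with $|v|\le1/(4p)$ and $|s|\le1/p$ satisfy

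$$|g_p(\tilde x(\sigma)+v)|\le L\sum_{j\le p}j!\,(2|v|)^j\le2L,\qquad|c_p(\sigma+s)|\le\sum_{j\le p}L^{j+1}j!\,p^{-j}\le2L .$$

On this domain the modified vector field is bounded by $\frac1{16}+\frac\lambda4+4L<\frac14$. The modified solution is therefore holomorphic on $|s|\le1/p$ and stays within $1/(4p)$ of $\tilde x(\sigma)$. Cauchy's estimate gives $|\psi^{(p)}(\sigma)|\le4L\,p!\,p^p\le4Le^p(p!)^2$. $\square$

### S1.3 Spike fluctuations

We silence all neurons after time $T$, which does not affect the output until then. Let $u_\ell(\sigma)$ be the density of the compensator of $\mu_\ell$, that is, its conditional mean rate. Under (5), and for $\sigma\le T+\ell$, we have $u_\ell=[\rho_\ell]$. Here the brackets denote componentwise clipping to $[-\varepsilon_\ell,\varepsilon_\ell]$. This identity also holds before the network starts, when both sides vanish.

**Lemma 3.** *Suppose each pair of opposite populations has arbitrary predictable intensities with total at most $R$, where $R\ge Ck^2\log(Jk(1+T)/\delta)$. With probability at least $1-\delta$, the following hold for all levels and components, all intervals $I$ and all $\tau$:*

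$$\text{(A)}\quad|\mu_\ell|(I)\le2\varepsilon_\ell\big(|I|+2/k\big),\qquad\qquad\text{(B)}\quad\big|K_\ell*(\mu_\ell-u_\ell)(\tau)\big|\le\varepsilon_\ell/8 .$$

*Here $|\mu_\ell|$ is the total variation and $|I|$ is the length.*

*Proof.* The spike count of a pair in an interval of length $1/k$ is dominated by a Poisson variable of mean $R/k$. It exceeds $2R/k$ with probability at most $e^{-R/(3k)}$. A union bound over a grid gives (A).

We use Bernstein's inequality for martingales [23]. If the jumps of a martingale started at zero are at most $b$ and its predictable variation is at most $v$, then its value $X$ satisfies

$$\mathbb P(|X|\ge a)\le2\exp\Big(-\frac{a^2}{2(v+ab)}\Big). \tag{S1}$$

For fixed $\tau$, each component of $K_\ell*(\mu_\ell-u_\ell)(\tau)$ is such a value, with $b=Ck^2\varepsilon_\ell/R$ and $v=Ck^2\varepsilon_\ell^2/R$. It exceeds $\varepsilon_\ell/16$ in modulus with probability at most $2e^{-R/(Ck^2)}$. Under (A), it is Lipschitz in $\tau$ with constant $Ck^6\varepsilon_\ell$. A union bound over a grid of spacing $1/(Ck^6)$ gives (B). $\square$

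By (A), $|\mu_m|$ gives mass at most $4\varepsilon_m$ to any unit interval. We also have $\sum_{m\le\ell}\varepsilon_m\le2\varepsilon_\ell$. Summing the bounds on $H_m$ over unit intervals yields

$$\lambda|z_\ell|\le200L. \tag{S2}$$

The forecasts $z_{\ell-1}(\tau)$ and $z_\ell(\tau)$ differ by one unit interval of each $\mu_m$. For $m>\ell$ this interval lies beyond $\tau+\frac14$ and contributes nothing. Hence

$$|z_{\ell-1}-z_\ell|\le32\varepsilon_\ell. \tag{S3}$$

These two bounds do not require that any level works correctly.

### S1.4 Contraction of the residual and proof of Theorem 1

**Lemma 4.** *Let $g,c$ be admissible and $0\le\ell_0\le k$. Assume (A) and (B). Assume also that $|u_\ell-[\rho_\ell]|\le2\varepsilon_\ell/k$ on $(-\infty,T+\ell]$ for each $\ell>\ell_0$. Then*

$$|\rho_\ell(\tau)|\le\varepsilon_\ell\qquad\text{for all }\ell\ge\ell_0\text{ and }\tau\le T+\ell .$$

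*Proof.* We use downward induction on $\ell$. Since $y_k=0$, we have $|\rho_k|\le2L=\varepsilon_k$. Suppose the claim holds for some $\ell>\ell_0$, and fix $\tau\le T+\ell-1$. By (4),

$$\rho_{\ell-1}=\big(\rho_\ell-K_\ell*\rho_\ell\big)-K_\ell*(\mu_\ell-\rho_\ell)+\big(g(z_{\ell-1})-g(z_\ell)\big). \tag{S4}$$

The last term is at most $32L\varepsilon_\ell$, by (S3). On $[\tau-\frac14,\tau+\frac14]$ the induction hypothesis gives $[\rho_\ell]=\rho_\ell$. The middle term at $\tau$ is therefore at most

$$\varepsilon_\ell/8+2\|K_\ell\|_1\varepsilon_\ell/k\le\varepsilon_\ell/4 .$$

To bound the first term, we compare the forecast with an exact trajectory. In the definition of $z_\ell$, the terms with $m>\ell$ are complete convolutions $H_m*\mu_m$. The terms with $m\le\ell$ involve only the exponential tail of $H_m$, and they jump when a spike arrives. Consequently,

$$dz_\ell=(-\lambda z_\ell+y_\ell)\,d\tau+d\alpha=\big(-\lambda z_\ell+g(z_\ell)+c(\cdot-k)-\rho_\ell\big)\,d\tau+d\alpha .$$

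The measure $\alpha$ is a sum of translates of $H_m(\ell-m+\frac12)\,\mu_m$ over $m\le\ell$. By (A), $|\alpha|(I)\le16\varepsilon_\ell(|I|+2/k)$.

Let $\tilde x$ be the exact solution with input $c(\cdot-k)$ and $\tilde x(\tau)=z_\ell(\tau)$. Gronwall's inequality, applied in both time directions, gives

$$|z_\ell(\tau+s)-\tilde x(\tau+s)|\le C\varepsilon_\ell\big(|s|+1/k\big),\qquad|s|\le\tfrac14. \tag{S5}$$

Now decompose

$$\rho_\ell=\psi-y_\ell+e,\qquad\psi=g(\tilde x)+c(\cdot-k),\qquad e=g(z_\ell)-g(\tilde x).$$

We estimate the three parts at $\tau$.

- By (S2), $\lambda|\tilde x|\le CL\le1/16$ on $[\tau-1,\tau+1]$. Lemmas 2 and 1(c) give $|\psi-K_\ell*\psi|\le4^{-k}$.
- Lemma 1(b) and (A) give $|y_\ell-K_\ell*y_\ell|\le4^{-k}\sum_m4\varepsilon_m\le4^{-k}$.
- We have $e(\tau)=0$. By (S5), $|K_\ell*e|\le CL\varepsilon_\ell\big(\int|s||K_\ell|\,ds+\|K_\ell\|_1/k\big)\le CL\varepsilon_\ell$.

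Inserting these bounds in (S4),

$$|\rho_{\ell-1}(\tau)|\le\varepsilon_\ell/4+CL\varepsilon_\ell+2\cdot4^{-k}.$$

Choose $\kappa$ so that $CL\le1/8$. For large $k$ we have $2\cdot4^{-k}\le\varepsilon_1/8$. The right side is then at most $\varepsilon_\ell/2=\varepsilon_{\ell-1}$. $\square$

*Proof of Theorem 1.* Choose the smallest $M$ for which $R=M\nu$ meets the condition of Lemma 3. Lemma 4 with $\ell_0=0$ gives $|\rho_0|\le\varepsilon_0\le L\varepsilon$ on $[0,T]$. The network has $2JkM$ neurons. Returning to the original time unit gives the stated bound. $\square$

*Inaccurate residuals.* Let $g$ be any admissible function. Suppose that, whenever (A) holds, the neurons evaluate $\rho_\ell$ with errors at most $L\eta$. Let $\ell_0$ be the largest level with $\varepsilon_{\ell_0}<kL\eta$, or $0$ if there is none. Lemma 4 applies with this $\ell_0$. If $\ell_0\ge1$, then (A), (S3) and Lemma 1(a) give $|\rho_0-\rho_{\ell_0}|\le Ck^2\varepsilon_{\ell_0}$. In either case,

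$$|\rho_0|\le L(\varepsilon+Ck^3\eta)\qquad\text{on }[0,T]. \tag{S6}$$

### S1.5 Proof of Theorem 2

Let $\chi(t)=e^{-6/t}$ for $t>0$, and $\chi(t)=0$ otherwise. Cauchy's estimate on the disc of radius $t/2$ gives

$$|\chi^{(p)}(t)|\le p!\,(2/t)^pe^{-4/t}\le2^{-p}(p!)^2 .$$

Take $L=1$ by rescaling time. Solutions of (1) obey $\lambda|x|\le2$, $|\dot x|\le4$ and $|\ddot x|\le9$. Given $x$ to within $\varepsilon$, a backward difference with step $\sqrt\varepsilon$ thus recovers $c=\dot x+\lambda x-g(x)$ to within $9\sqrt\varepsilon$ on $[1,T]$. The residual bound (3) recovers $c$ directly.

Put $\Omega=(\log(1/\varepsilon)/16)^2$ and $\mathrm{sinc}\,v=\sin(v)/v$. Consider the inputs

$$c_i(t)=\varepsilon^{1/4}\chi(t)\sum_{j:\ \pi j/\Omega\in[1,T]}a_{ij}\,\mathrm{sinc}^2(\Omega t-\pi j),$$

where each $a_{ij}\in[0,1]$ is a multiple of $\varepsilon^{1/5}$. The sum is bounded by 1 and has bandwidth $2\Omega$. By Bernstein's inequality for bandlimited functions, its $p$th derivative is at most

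$$(2\Omega)^p\le2^{-p}(p!)^2e^{4\sqrt\Omega}=2^{-p}(p!)^2\varepsilon^{-1/4}.$$

Leibniz's rule shows that these inputs are admissible. Two different ones differ at some point $\pi j/\Omega$ by at least $e^{-6}\varepsilon^{9/20}>18\sqrt\varepsilon$. The decoder therefore identifies the input with probability at least $1/2$. The logarithm of the number of inputs is at least $C^{-1}JT\log^3(1/\varepsilon)$.

For each input, the relative entropy of the spike trains with respect to independent Poisson processes of rate $\nu$ is

$$\mathbb E\sum_n\int_0^{T+S}\big(\nu_n\log(\nu_n/\nu)-\nu_n+\nu\big)\,dt\le N\nu(T+S).$$

This bounds the mutual information between a uniformly chosen input and the spikes. By Fano's inequality, that information is at least half the logarithm of the number of inputs, minus $\log2$. $\square$

### S1.6 Proof of Theorem 3

*Part (a).* Let $Y_j$ be the contribution to $z(t)$ of the spikes in $(t-j\Delta,\,t-(j-1)\Delta]$. Put $Z_j=Y_1+\dots+Y_j$ and $Z_0=0$. Let $\mathcal F_j$ be generated by the spikes up to $t-j\Delta$. The map $P_jX=X-\mathbb E[X\mid\mathcal F_j]$ is an orthogonal projection in $L^2$.

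Because of the delay, the intensities in the $j$th window are $\mathcal F_j$-measurable. Conditionally on $\mathcal F_j$, its spikes are Poisson, and

$$\mathbb E[Y_j\mid\mathcal F_j]^2=\Big(\sum_n\int h_n\nu_n\Big)^2\le N\nu\Delta\sum_n\int h_n^2\nu_n=N\nu\Delta\ \mathrm{Var}(Y_j\mid\mathcal F_j).$$

Hence $\|Y_j\|_2\le(G-1)\|P_jY_j\|_2$. Older spikes are $\mathcal F_j$-measurable, so $P_j(z(t)-F)=P_jY_j+P_jZ_{j-1}$. It follows that

$$\|Y_j\|_2\le(G-1)\big(\varepsilon+\|Z_{j-1}\|_2\big).$$

By induction, $\varepsilon+\|Z_q\|_2\le\varepsilon G^q$. Thus $z(t)-Z_q$ is within $\varepsilon G^q$ of $F$ under the first input, and of $F'$ under the second. Its law is the same in both cases, which proves (a).

*Part (b).* Here $z(t)-e^{-\lambda_s\Delta}z(t-\Delta)=Y_1$, and $\|Y_1\|_2\le(G-1)\varepsilon$. The triangle inequality gives the claim.

With a refractory period of at least $\Delta$, the neurons fire conditionally independently and at most once in the window. Each stays silent with probability at least $e^{-\nu\Delta}$. The variance of its contribution is then at least $e^{-\nu\Delta}$ times the second moment. The argument goes through with $N\nu\Delta$ replaced by $N\nu\Delta e^{\nu\Delta}$.

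*Part (c).* For the lower bound, apply (a) at $t=q\Delta>S$ to the inputs $0$ and $L\chi(Lt)$.

For the upper bound, choose $w>0$ with $(q-1)(\Delta+w)+w\le S$ and $4wL\le1$. Take $4w$ as the time unit, and use $K_1,\dots,K_q$ from Lemma 1 with $k=\lceil q\log_2N\rceil$. Use $2q$ populations, and put

$$R=\nu\lfloor N/2q\rfloor,\qquad\eta=C_1\sqrt{k^3/R},\qquad\varepsilon_\ell=\eta^{\,q-\ell}.$$

Book a spike of level $\ell$, fired at $t$, at $t+S-(q-\ell)(\Delta+w)$. Let the neurons fire as in (5), according to the value at their booking time of

$$\rho_\ell=c(\cdot-S)-\sum_{m>\ell}K_m*\mu_m .$$

This uses only past input and spikes older than $\Delta$. The output $z=\sum_mK_m*\mu_m$ is causal, and its error is $|\rho_0|$.

Fix an output time $t$. Apply (S1) with $a=\eta\varepsilon_\ell/4$, on a grid of spacing $\eta/(Ck^6)$ in $[t-q,t+q]$. If $C_1$ is large, then outside an event of probability $N^{-4q}$, condition (A) holds near $t$ and $|K_\ell*(\mu_\ell-u_\ell)|\le\eta\varepsilon_\ell/2$ on this interval for all $\ell$.

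Equation (S4) holds without its last term. By Lemma 1(b,c), its first term is at most $C4^{-k}\le CN^{-2q}\le\varepsilon_0/2$. Induction from $|\rho_q|\le1$, on intervals that shrink by $\frac14$ at each end per level, gives $|\rho_0(t)|\le\eta^q$.

Finally, $\mathbb E|\rho_0(t)|^4\le Ck^8$. The exceptional event thus adds at most $Ck^4N^{-2q}$ to the mean square error, which is negligible. $\square$

*Lag for tracking (1).* Compare the zero input with the input $L\chi(Lt)$ in one component. Integrating (1) shows that the second trajectory reaches size at least $\frac13\int_0^1\chi$ by time $1/L$. Part (a) with $q=\lceil(S+1/L)/\Delta\rceil$ then gives

$$S\ge\Delta\,\frac{\log(1/(C\varepsilon))}{\log G}-\Delta-\frac1L .$$

### S1.7 Proof of Theorem 4

We return to the time unit of Methods. Constants may now depend on $L,\nu,\lambda,\lambda_s$.

*Synthesis of one kernel.* Apart from its weight, each kernel is a function $h(t)=K_m(t-t_0)$ or $H_m(t-t_0)$ of the time $t\ge0$ since the spike's arrival, with $|t_0|\le k$. We have $|h^{(i)}|\le(Ck^2)^{i+2}$ for $i\le k$, and $|h(t)|\le4e^{-\lambda(t-k-1)}$.

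The integer translates of $\zeta$ from Section S1.1 sum to one. Up to an error $8^{-k}$, the kernel $h$ is therefore the sum of the pieces $h(t)\zeta(t-j)$ with $0\le j\le Ck$.

Write $r=e^{-\lambda_st}$, and regard piece $j$ as a function $\Phi_j$ of $v=\exp(-e^{\lambda_sj}r)\in[0,1]$. It is supported in a fixed compact subinterval of $(0,1)$, on which $t-j$ is a fixed analytic function of $v$. Consequently,

$$|\Phi_j^{(k)}|\le(Ck^2)^{k+2}.$$

To see this, replace the piece by its Taylor polynomial of degree $k$ in $t$. That polynomial is bounded by $(Ck^2)^2e^{Ck}$ on a complex disc of radius $1/k$ in $v$, and Cauchy's estimate applies.

Jackson's theorem [24] states that a function $\Phi\in C^k[0,1]$ can be approximated to within $(C/d)^k\sup|\Phi^{(k)}|$ by a polynomial of degree $d\ge2k$. We obtain polynomials $p_j$ of degree $d=O(k^2)$ with $|p_j-\Phi_j|\le8^{-k}$. Markov's inequality, $\sup|p'|\le2d^2\sup|p|$ on $[0,1]$, bounds their slopes polynomially in $k$. The function

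$$\Psi(r)=\sum_j\Big(p_j\big(\exp(-e^{\lambda_sj}r)\big)-p_j(1)\Big)$$

thus satisfies, for $t\ge0$ and $r\ge0$,

$$|\Psi(e^{-\lambda_st})-h(t)|\le Ck\,8^{-k},\qquad\Psi(0)=0,\qquad|\Psi'(r)|\le e^{Ck}. \tag{S7}$$

It is a linear combination of $O(k^3)$ functions $e^{-\gamma r}-1$. As $b\to\infty$,

$$-\tfrac12e^{2b}\big(\tanh(b+\gamma r/2)-\tanh b\big)\longrightarrow e^{-\gamma r}-1,$$

uniformly on $r\ge0$ together with the first derivative. So (S7) can be achieved with $O(k^3)$ saturating contacts.

*Superposition.* Give the neurons the refractory period $T_r=C_2k$. Each neuron then has at most one arrived spike younger than $T_r$. By (S7), the difference between $\Psi(r_n)$ and the sum of $h$ over its spikes has two parts. The young spike, if present, contributes at most $Ck8^{-k}$. Each older spike, of age $a$, contributes at most $e^{Ck}e^{-\lambda_sa}+|h(a)|$.

Sum these errors with their weights, using (A). For large $C_2$, the errors in $y_\ell$, $z_\ell$ and the output are at most $Ck^28^{-k}\le4^{-k}$. The residuals are therefore computed to within $\varepsilon_1/k$.

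*Refractory neurons.* Fix $R$ at the minimal value allowed by Lemma 3. Take $M=\lceil\max(R/\nu,\,4kRT_r)\rceil$, and give each neuron the maximal intensity $R/M\le\nu$. Lemma 3 still applies. By (A), at most $4RT_r\le M/k$ neurons of a population are refractory at any time. Hence $|u_\ell-[\rho_\ell]|\le2\varepsilon_\ell/k$, and Lemma 4 holds with $\ell_0=0$. The network has $2JkM=O(Jk^3R)$ neurons. $\square$

### S1.8 Proof of Theorem 5

Constants may depend on $J,L,\nu,\lambda$, but not on $g$ or $\varepsilon$.

*The dendritic span.* The functions $e^{\mathbf a\cdot x}$ span the polynomials of degree at most $n$ in each variable $v_i=e^{x_i}$. Parametrize the range of each $v_i$ over $\mathcal U$ affinely by $\cos\theta_i$. Composition with an analytic map preserves Gevrey bounds of order 2. Thus $g$ becomes a periodic function, even in each $\theta_i$, whose Fourier coefficients are at most $C\exp(-|\mathbf a|^{1/2}/C)$. Truncation at $n=\lceil Ck^2\rceil$ approximates $g$ on $\mathcal U$ to within $L\varepsilon/2$.

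By Markov's inequality, every element $p$ of the span has Lipschitz constant at most $Cn^2\sup_{\mathcal U}|p|$. As $b\to\infty$,

$$\tfrac12e^{2b}\big(1+\tanh(\mathbf a\cdot x/2-b)\big)\longrightarrow e^{\mathbf a\cdot x}\qquad\text{in }C^1(\mathcal U).$$

The dendrite with $\mathbf a=0$ supplies the constants. The span is finite-dimensional, and the approximants are uniformly bounded. For one large $b$, independent of $g$, the dendritic span therefore has two properties:

1. It contains a function $p^*$ with $|p^*-g|\le L\varepsilon$ on $\mathcal U$.
2. There is a mesh size $\omega=1/(Cn^2)$ such that each of its elements satisfies $\sup_{\mathcal U}|p|\le2\max_{\mathcal X}|p|$, for every $2\omega$-dense finite set $\mathcal X\subset\mathcal U$.

*The training input.* Take

$$c_i(t)=\tfrac L2\chi(Lt)\cos(\Omega_it),\qquad\Omega_i=\lambda(C_3n^2)^{-i}.$$

This is admissible by Leibniz's rule. For $t\ge C_3n^2/\lambda$, the solution of $\dot x=-\lambda x+c$ satisfies

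$$x_i(t)=\frac L{2\lambda}\cos(\Omega_it)+O\big(1/(C_3n^2)\big).$$

During one period of coordinate $i$, all slower coordinates move by $O(1/(C_3n^2))$. We can thus match any point of $\mathcal Q$ coordinate by coordinate, from the slowest to the fastest. For large $C_3$, the trajectory comes within $\omega$ of every point of $\mathcal Q$ in time $O(n^{2J})$.

Choose $O(n^{2J})$ sampling times whose states have this property. Choose an $\omega$-dense grid $\mathcal Z$ of $O(n^{2J})$ points in $\mathcal U\setminus\mathcal Q$.

*The regression.* Theorem 1 with $A=0$ gives $|z(t_i+S)-x(t_i)|\le L\varepsilon/\lambda\le\omega$, with probability at least $1-\delta$. The points $z(t_i+S)$ lie in $\mathcal U$ by (S2). Together with $\mathcal Z$ they form a $2\omega$-dense set $\mathcal X$.

At each point of $\mathcal X$, the regression target differs from $p^*$ by at most $C\varepsilon$. Least squares is an orthogonal projection, so in each component

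$$\sum_{x\in\mathcal X}|\hat g(x)-p^*(x)|^2\le Cn^{2J}\varepsilon^2 .$$

Properties 1 and 2 now give $\sup_{\mathcal U}|\hat g-g|\le Cn^J\varepsilon=O(k^{2J}\varepsilon)$.

In the new run, (A) and (B) hold with probability at least $1-\delta$. By (S2), all forecasts lie in $\mathcal U$. Equation (S6) with $\eta=O(k^{2J}\varepsilon)$ completes the proof. $\square$
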